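# Probability from irrelevance: An intrinsic characterisation of the probabilistic separoid

Claude

*Autonomous unpublished manuscript*

We characterise, up to isomorphism, the separoids formed by the completed sub-σ-fields of saturated probability spaces under conditional independence. The only primitives are an infinite complete lattice and a ternary relation. The lattice satisfies three conditions relating it to finite partition lattices. The relation satisfies, in left and right forms, the axioms of a basic strong separoid other than symmetry, together with existence of independent innovations and continuity under directed joins. From these assumptions we recover the events, their countable unions, the real numbers, a unique countably additive probability, and symmetry. For finitely valued variables over an infinite Boolean algebra, and without continuity, the models are exactly those given by strictly positive divisible measures with values in a semifield. That semifield is commutative exactly when the relation is symmetric.

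**Keywords:** conditional independence, countable additivity, innovation, irrelevance, partition lattice, representation theorem, semifield, separoid, strong separoid

## Introduction

The formal calculus of conditional independence goes back to Dawid [5], Spohn [24], and Pearl and Paz [20]. Dawid [7] isolated its algebraic core, the *separoid*, and showed that probability shares this structure with logical independence, ranking functions and Hilbert space geometry. This leaves open what distinguishes probability from the others. For finite collections of discrete variables the known answers are negative: no finite list of inference rules is complete [25], and validity of a rule is undecidable [16,17].

A distinctive feature of [7] is that it treats the lattice of *all* variables at once. We show that in this setting there is a positive answer. We add two axioms to those of a basic strong separoid. One says that a finitely valued variable is a function of any given countably generated variable and independent noise. The other says that irrelevance survives directed joins. On an infinite lattice built from finite partition lattices, in the sense of definition 1.1, the resulting system has exactly the saturated probability spaces as its models (theorem 2.2). Symmetry need not be assumed, provided that each axiom is imposed on both sides.

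Earlier derivations of probability begin with numerical degrees of belief [3] or an ordering by likelihood [27], to which independence may be added [18] or from which it may be defined [26]. Given a non-atomic probability, its independence relation determines it [2]. Given measures, their relative products can be characterised by naturality [1]. Halpern [11] and Hannula [12] derive the semi-graphoid axioms from algebraic assumptions on the values of a measure, and [8,23] develop independence categorically. We go in the opposite direction and construct the measure, and the set of its values, from the relation. We know of no earlier published existence theorem of this kind. The method is modelled on the coordinatisation of geometry [13]: symmetry plays the part of Pappus's theorem and, as there, follows from an Archimedean property.

There are three parts. Part I gives the axioms and states the characterisation. Part II classifies the models of the finite axioms by semifields. Part III shows that the axioms for infinite variables leave only real, countably additive probability.

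# Part I. Abstract structure

Section 1 describes the lattices, and section 2 the relations on them.

## 1. Lattices of variables

Let $(\mathcal S,\le)$ be a complete lattice with least element $0$. Call $X\in\mathcal S$ *simple* if the interval $[0,X]$ is isomorphic to the lattice of partitions of a finite set, finer partitions being larger. Call $X$ *countably generated* if it is a countable join of simple elements.

**Definition 1.1.** $\mathcal S$ is a *lattice of variables* if:

- **L1:** every element is a join of simple elements;
- **L2:** the join of two simple elements is simple;
- **L3:** if $W,Y$ are simple and $W\le X\vee Y$, then $W\le X'\vee Y$ for some simple $X'\le X$.

Examples include the partitions of any set, the subalgebras of any Boolean algebra, and the sub-σ-fields of any σ-field, with or without completion by null sets. The definition therefore does not presuppose countable operations on events.

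The following construction is essentially that of Sachs [22].

**Lemma 1.1.** An infinite lattice of variables can be identified with a family of subalgebras of an infinite Boolean algebra $\mathcal B$, ordered by inclusion. The simple elements are precisely the finite subalgebras of $\mathcal B$. If $Y$ is simple, $X\vee Y$ is the subalgebra generated by $X$ and $Y$.

*Proof.* By L1 and L2 the simple elements form an infinite directed set, so those corresponding to sets of at least three points are cofinal in it. For each such $X$, identify $[0,X]$ with the subalgebra lattice of a finite Boolean algebra $\mathcal B_X$. Every automorphism of the partition lattice of a finite set of at least three points is induced by exactly one permutation [19]. Hence, for $X\le Y$, the inclusion of intervals is induced by exactly one embedding $\mathcal B_X\to\mathcal B_Y$. These embeddings are compatible, by uniqueness. Let $\mathcal B$ be their direct limit.

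Its finite subalgebras correspond to the simple elements. Assign to a general $X$ the union of the finite subalgebras below it. This is an order embedding by L1, and the last assertion is L3. □

Members of $\mathcal B$ are *events*. We use set notation for them, with bounds $\emptyset,\Omega$, intersection $ab$ and complement $\bar a$. The *cells* of a finite subalgebra are its atoms, and $\langle\cdots\rangle$ denotes a generated subalgebra. For a subalgebra $A$, let $\operatorname{cl}A$ be the join in $\mathcal S$ of its finite subalgebras.

## 2. Skew separoids

We read $X\perp\!\!\!\perp Y\mid Z$ as saying that $Y$ is irrelevant to $X$ given $Z$, and omit $Z$ when it is $0$. The axioms of a *strong separoid* [7] are:

- **P1:** $X\perp\!\!\!\perp Y\mid X$.
- **P2:** $X\perp\!\!\!\perp Y\mid Z\Rightarrow Y\perp\!\!\!\perp X\mid Z$.
- **P3:** $X\perp\!\!\!\perp Y\mid Z$ and $W\le Y\Rightarrow X\perp\!\!\!\perp W\mid Z$.
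- **P4:** $X\perp\!\!\!\perp Y\mid Z$ and $W\le Y\Rightarrow X\perp\!\!\!\perp Y\mid Z\vee W$.
- **P5:** $X\perp\!\!\!\perp Y\mid Z$ and $X\perp\!\!\!\perp W\mid Y\vee Z\Rightarrow X\perp\!\!\!\perp Y\vee W\mid Z$.
- **P6:** for $Z,W\le Y$: $X\perp\!\!\!\perp Y\mid Z$ and $X\perp\!\!\!\perp Y\mid W\Rightarrow X\perp\!\!\!\perp Y\mid Z\wedge W$.

The relation is *basic* if $X\perp\!\!\!\perp X\mid Z$ implies $X\le Z$. Its *transpose* is obtained by exchanging its first two arguments. A primed axiom, such as P3′, is that axiom for the transpose. This doubling is usual for non-symmetric irrelevance; see [4] and [7, section 12].

**Definition 2.1.** A *skew strong separoid* is a relation satisfying P1, P3–P6 and their primed forms.

**Lemma 2.1.** In a skew strong separoid:

(i) $X\perp\!\!\!\perp Y\mid Z$ if and only if $X\vee Z\perp\!\!\!\perp Y\vee Z\mid Z$;

(ii) if $U\perp\!\!\!\perp Y\vee Z$ and $X\le Z\vee U$, then $X\perp\!\!\!\perp Y\mid Z$.

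*Proof.* P1′ and P3 give $X\perp\!\!\!\perp Z\mid Y\vee Z$, so P5 lets us enlarge $Y$ to $Y\vee Z$. The transposed argument enlarges $X$, and P3 and P3′ give the converse. For (ii), P4 and P3 give $U\perp\!\!\!\perp Y\mid Z$; now use (i), P3 and P3′. □

### 2.1. Innovations and continuity

On a lattice of variables we consider two further axioms.

- **P7:** if $X$ is countably generated and $Y$ is simple, there is a countably generated $U$ with $U\perp\!\!\!\perp X$ and $Y\le X\vee U$.
- **P8:** if $X\perp\!\!\!\perp Y_i\mid Z$ for all members of an upward directed family, then $X\perp\!\!\!\perp\bigvee_iY_i\mid Z$.

We call $U$ in P7 an *innovation* for $Y$ over $X$. In probability, P7 is the familiar representation $Y=f(X,U)$ with independent noise [15], and P8 follows from the monotone class theorem.

### 2.2. The characterisation

A probability space is *saturated* if each countably generated sub-σ-field is independent of some uniform random variable (cf. [14]). Any probability space becomes saturated on taking its product with uncountably many fair coins.

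**Theorem 2.2.** For a ternary relation $\perp\!\!\!\perp$ on a lattice $\mathcal S$, the following are equivalent.

(i) $\mathcal S$ is an infinite lattice of variables, and $\perp\!\!\!\perp$ is a basic skew strong separoid satisfying P7, P7′, P8 and P8′.

(ii) $(\mathcal S,\le,\perp\!\!\!\perp)$ is isomorphic to the lattice of all completed sub-σ-fields of a saturated probability space, with probabilistic conditional independence.

In particular, (i) implies P2. The measure algebra in (ii) is unique up to measure-preserving isomorphism.

The proof occupies parts II and III. Since every probability space has a saturated extension, we also obtain a description of all probabilistic separoids.

**Corollary 2.3.** A separoid is induced, through a join homomorphism, by conditional independence on some probability space if and only if it is so induced by a structure satisfying theorem 2.2(i).

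**Example 2.1.** Orthogonal independence of closed subspaces of a Hilbert space [7, section 4.3] satisfies L1, L3 and P1–P8, and is basic. The simple elements have dimension at most one, and $(X\vee Y)\ominus X$ is an innovation. So L2 cannot be omitted. Nor can infinitude: the partition lattice of three points is modular, and its modular separoid [7, section 4.2] satisfies all the other assumptions.

# Part II. Finite variables

In this part $\mathcal B$ is any infinite Boolean algebra, and all variables, including the innovations in P7 and P7′, are finite subalgebras. Section 3 states the classification. Sections 4 and 5 construct the coordinates.

## 3. Semifield independence

**Definition 3.1.** A *semifield* is a semiring $K$ whose non-zero elements are closed under addition and form a group under multiplication. Addition is commutative, but multiplication need not be.

A *$K$-measure* is a finitely additive map $m$ from a Boolean algebra to $K$, with $m(\emptyset)=0$. It is a *$K$-probability* if $m(\Omega)=1$, and *strictly positive* if only $\emptyset$ has mass zero. It is *divisible* if, whenever $m(c)=g+h$, the event $c$ splits into events of masses $g$ and $h$.

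For a strictly positive $K$-probability put $m(a\mid c)=m(c)^{-1}m(ac)$. Write $X\perp\!\!\!\perp Y\mid Z\,[m]$ if
$$m(xyz)=m(yz)\,m(z)^{-1}m(xz)\tag{1}$$
for all cells $x,y,z$ of $X,Y,Z$. Summing over $y$ shows that this holds exactly when $m(x\mid yz)$ is the same for all $y$ meeting $z$.

**Example 3.1.** Taking $K=[0,\infty)$ gives probabilistic independence. Taking $K=\{0,1\}$, with $1+1=1$, gives variation independence. Taking $K=(\mathbb Z\cup\{\infty\},\min,+)$ gives natural independence. These are the relations of [7, sections 6, 7 and 9].

**Theorem 3.1.** For a ternary relation on the finite subalgebras of an infinite Boolean algebra, the following are equivalent.

(i) It is a basic skew strong separoid satisfying P7 and P7′.

(ii) It is $\perp\!\!\!\perp[m]$ for a strictly positive divisible probability $m$ with values in some semifield $K$.

The pair $(K,m)$ is unique up to isomorphism of $K$. P2 holds if and only if $K$ is commutative.

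*Proof that (ii) implies (i).* By (1), transposing the relation amounts to reversing the multiplication of $K$. So only the unprimed axioms need checking.

P1 is immediate and P3 follows by summation. P4 and P5 follow from the description by $m(x\mid yz)$. For P6, if $y\mapsto m(x\mid y)$ is a function of $Z$ and also of $W$, its level sets belong to $Z\wedge W$. If $X\perp\!\!\!\perp X\mid Z$, then (1) shows that no cell of $Z$ meets two cells of $X$, so the relation is basic.

For P7, let $x_1,\dots,x_n$ be the cells of $X$. For each sequence $u=(y_1,\dots,y_n)$ of cells of $Y$, put
$$\pi(u)=m(y_1\mid x_1)\cdots m(y_n\mid x_n).$$
The sum of $\pi(u)$ over sequences with $y_i=y$ is $m(y\mid x_i)$. We can therefore divide $x_iy$ into pieces labelled by those sequences, with masses $m(x_i)\pi(u)$. Let $U$ record the label. Then $m(u\mid x_i)=\pi(u)$ for all $i$, and $Y\le X\vee U$. □

**Remark.** Every semifield occurs. If $p+q=1$ with $p,q\ne0$, the formula $(a,b)\mapsto m(a)p+m(b)q$ extends a strictly positive $m$ from the diagonal to the square of its algebra. Iterating through all such $(p,q)$, and repeating the whole process countably often, gives a divisible extension.

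For the rest of part II we assume (i).

## 4. Tables

A *table* is a finite rectangular array of pairwise disjoint events, some of which may be empty. Let $X$ be generated by its row unions, $Y$ by its column unions, and $C$ by the union of all entries. The table is *flat* if $X\perp\!\!\!\perp Y\mid C$.

**Lemma 4.1.** (i) If on each cell of $Z$ at least one of $X,Y$ is constant, then $X\perp\!\!\!\perp Y\mid Z$.

(ii) $X\perp\!\!\!\perp Y\mid Z$ if and only if, for each cell $z$ of $Z$, the table $(xyz)_{x,y}$ is flat.

*Proof.* (i) Take an innovation $U$ for $X$ over $Y\vee Z$. Inspection of each cell of $Z$ shows that $X\le Z\vee U$. Apply lemma 2.1(ii).

(ii) Let $X^z,Y^z$ be the row and column variables of the table, and $C=\langle z\rangle$. If $W$ has $z$ as a cell, (i) gives both $X^z\perp\!\!\!\perp W\mid C$ and $X^z\perp\!\!\!\perp W\mid Y^z$. Hence
$$X^z\perp\!\!\!\perp Y^z\mid C\iff X^z\perp\!\!\!\perp Y^z\mid W,\tag{2}$$
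since by P3–P5 each side is equivalent to $X^z\perp\!\!\!\perp Y^z\vee W\mid C$. Taking $W=Z$ and using lemma 2.1(i) proves necessity.

For sufficiency, enumerate the cells of $Z$ and write $X_i,Y_i$ for the corresponding variables. By P5 and P5′ it is enough to show
$$X_i\perp\!\!\!\perp Y_j\ \Big|\ Z\vee\bigvee_{k<i}X_k\vee\bigvee_{k<j}Y_k .$$
This follows from (i) when $i\ne j$, and from (2) when $i=j$. □

We obtain five rules. Each also holds with rows and columns exchanged, since our assumptions are invariant under transposition.

- **T1:** Merging or deleting columns preserves flatness.
- **T2:** If a set of columns forms a flat table, and merging them makes the whole table flat, then the original table is flat.
- **T3:** If two sets of columns cover the table, share a non-empty column, and each form a flat table, then the table is flat.
- **T4:** A table with at most one non-empty column is flat. A $2\times2$ table whose non-empty entries are exactly those of one diagonal is not flat.
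- **T5:** Given a non-empty column and finitely many disjoint non-empty events outside it, those events can be divided into further columns so as to give a flat table.

Given lemma 4.1, T1 follows from P3 and P4, and T2 from P5. For T3, apply P6 to the two variables obtained by merging either set of columns; their meet is $C$. T4 follows from P1′ and the basic property. For T5, take an innovation for the entries of the given column over the variable generated by all the column unions. Coarsen it to agree with the given column, and use it to define the rows.

Write $\mathbf a\sim\mathbf b$ when $\mathbf a,\mathbf b$ are the two columns of a flat table.

**Lemma 4.2.** $\mathcal B$ has no atoms. In a flat table, an entry is non-empty whenever its row and its column are non-empty.

*Proof.* Call $(d,e)$ a *witness* for $r$ if $d,e$ are non-empty and $(d,r)\sim(\emptyset,e)$. Call $r$ *dominant* if it has a witness; it is then non-empty, by T4. A failure of the second assertion would give a dominant event, by T1. We show that there are no atoms and no dominant events.

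(a) *In a witness, $d$ can be replaced by any non-empty $d'$ outside $r\cup e$.* By passing through $d\cup d'$, it suffices to prove equivalence when $d\subseteq d'$. Consider the table with rows $(d'\setminus d,\emptyset)$, $(d,\emptyset)$, $(r,e)$. Its first two rows form a flat table. If $(d,e)$ is a witness the whole table is flat by T3, and if $(d',e)$ is a witness it is flat by T2. In either case T1 gives the other witness. The same argument on columns lets us replace $e$ by any non-empty event outside $r\cup d$.

(b) *If $r,r',e,f$ are disjoint, then $(r',e)$ and $(r,f)$ cannot be witnesses for $r$ and $r'$ respectively.* Otherwise $(\emptyset,e)\sim(r',r)\sim(f,\emptyset)$, and T3 and T1 contradict T4.

(c) Suppose $e$ is an atom. Of any two disjoint non-empty events outside $e$, T5 shows that one is dominant, with a witness whose second term is $e$. As $\mathcal B$ is infinite, there are five disjoint non-empty events outside $e$. Two pairs of them give dominant events $r,r'$; let $f$ be the fifth. Then (a) produces the witnesses forbidden by (b). So there are no atoms.

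(d) If $(d,e)$ is a witness for $r$, so is every pair $(d',e')$ of disjoint non-empty events outside $r$. Indeed, choose disjoint non-empty $e_0\subseteq e$ and $d_0\subseteq d'$, and use (a) to pass through $(d,e_0)$, $(d_0,e_0)$ and $(d_0,e')$. By (b), two disjoint dominant events must therefore have union $\Omega$.

(e) Now let $(d,e)$ be a witness for $r$, and split $d$ into non-empty $d_1,d_2$. By T5 there is a flat table with columns $(d_1,d_2)$, $(r_1,r_2)$, $(e_1,e_2)$, whose unions are $d,r,e$. Both $e_i$ are non-empty, since otherwise one of the $d_i$ would be dominant, contrary to (d).

Let $U$ be the row variable of this table. Let $X,Y,C$ be the variables of the table $(d,r)\sim(\emptyset,e)$. We have $X\perp\!\!\!\perp Y\mid C$ and $U\perp\!\!\!\perp X\vee Y\mid C$. Hence $U\perp\!\!\!\perp Y\mid X$, so $X\vee U\perp\!\!\!\perp Y\mid C$ by P5′, and $X\perp\!\!\!\perp Y\mid U$ by P4′ and P3′. Lemma 4.1 gives $(d_i,r_i)\sim(\emptyset,e_i)$ for $i=1,2$. Thus $r_1,r_2$ are both dominant, contrary to (d). □

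## 5. Ratios

A *list* is a column with no empty entry, and a *pair* is a list of length two. A list $\mathbf a'$, contained entrywise in $\mathbf a$, is a *part* of $\mathbf a$ if $\mathbf a\setminus\mathbf a'$ is a list and $\mathbf a'\sim\mathbf a\setminus\mathbf a'$. We use three facts.

- **R1:** Among pairwise disjoint lists, $\sim$ is transitive.
- **R2:** If $\mathbf a'$ is a part of $\mathbf a$ and $\mathbf b$ is disjoint from $\mathbf a$, then $\mathbf a\sim\mathbf b$ if and only if $\mathbf a'\sim\mathbf b$.
- **R3:** Given a finite subalgebra $Y$ and $k\ge2$, there is a partition $u_1,\dots,u_k$ of $\Omega$ such that, for every list $\mathbf a$ in $Y$, each $\mathbf au_i$ is a part of $\mathbf a$, and $\mathbf au_i\sim\mathbf au_j$ for $i\ne j$.

R1 follows from T3 and T1. R2 follows from T1–T3 applied to the columns $\mathbf a'$, $\mathbf a\setminus\mathbf a'$, $\mathbf b$. For R3, divide one cell of $Y$ into $k$ non-empty pieces and complete this row, by T5, to a flat table whose row unions are the cells of $Y$. Take its column unions, and use lemma 4.2 and T1.

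Let $\approx$ be the equivalence relation on pairs generated by $\sim$ and by passage to a part.

**Lemma 5.1.** For disjoint pairs, $\mathbf a\approx\mathbf b$ if and only if $\mathbf a\sim\mathbf b$.

*Proof.* Let $\mathbf a=\mathbf e_1,\dots,\mathbf e_k=\mathbf b$ be a chain of generating steps, and apply R3 to a subalgebra containing all its entries. We claim that $\mathbf eu_i\sim\mathbf e'u_j$ whenever $\mathbf e,\mathbf e'$ are adjacent in the chain and $i\ne j$.

If $\mathbf e\sim\mathbf e'$, apply R2 twice. If $\mathbf e'$ is a part of $\mathbf e$, two applications of R2 show that $\mathbf e'u_i$ is a part of $\mathbf eu_i$. Since $\mathbf e'u_i\sim\mathbf e'u_j$, a third application proves the claim.

The pairs $\mathbf e_iu_i$ are pairwise disjoint. So R1 gives $\mathbf au_1\sim\mathbf bu_k$, and R2 gives $\mathbf a\sim\mathbf b$. □

Write $\rho(a,b)$ for the class of the pair $(a,b)$, and $G$ for the set of classes. The *ratios* of a list are the values of $\rho$ on disjoint unions of its entries. Passing to a part preserves them, by T1.

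**Lemma 5.2.** (i) Given a list $\mathbf a$, an index $i$ and $g\in G$, there is a list $(\mathbf a',b)$ such that $\mathbf a'$ has the same ratios as $\mathbf a$ and $\rho(a_i',b)=g$. We can instead arrange $\rho(b,a_i')=g$.

(ii) For a list $(a,b,c)$, any two of $\rho(a,b),\rho(a,c),\rho(b,c)$ determine all its ratios.

*Proof.* (i) By R3 we may suppose that $\mathbf a$ is disjoint from a pair $(d,e)$ in the class $g$. By T5, split $a_i$ as $(a_i',b)\sim(d,e)$. Complete the row $(a_i',b)$ to a flat table with row unions $\mathbf a$, and let $\mathbf a'$ be its first column. All entries are non-empty by lemma 4.2. For the other version, start from $(e,d)$.

(ii) Given two lists agreeing in two of these ratios, pass to disjoint parts and use them as columns of a table. Lemma 5.1 and T3, applied to rows, make that table flat. Now use T1. □

### 5.1. The semifield

For a list $(a,b,c)$ define
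$$\rho(a,b)\rho(b,c)=\rho(a,c),\qquad \rho(a,b)+\rho(a,c)=\rho(a,b\cup c).\tag{3}$$
By lemma 5.2 these are well-defined operations on all of $G$.

**Lemma 5.3.** Adjoining a zero to $G$ gives a semifield $K$.

*Proof.* All lists used below exist by lemma 5.2(i). A list $(a,b,c,d)$ with consecutive ratios $g,h,k$ shows that $(gh)k=\rho(a,d)=g(hk)$. Lists of length three solve the equations $gx=h$ and $xg=h$. Hence $G$ is a group.

Addition is commutative and associative because union is. For distributivity, take $\rho(a,b)=g$ and $\rho(a,c)=h$. Adjoining $d$ with $\rho(d,a)=k$ gives
$$k(g+h)=\rho(d,b\cup c)=kg+kh.$$
Alternatively, adjoin $b',c'$ with $\rho(b,b')=\rho(c,c')=k$. By lemma 5.1, $(b,b')$ is a part of $(b\cup c,b'\cup c')$, which therefore has ratio $k$. Thus
$$(g+h)k=\rho(a,b'\cup c')=gk+hk.\qquad\square$$

Note that $\rho(a,b)\rho(b,a)=1$, since (3) gives $\rho(a,b)\rho(b,a)\rho(a,c)=\rho(a,c)$.

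### 5.2. The measure

*Completion of the proof of theorem 3.1.* Put $\rho(a,\emptyset)=0$, $m(\emptyset)=0$, and
$$m(a)=\{1+\rho(a,\bar a)\}^{-1}\qquad(a\ne\emptyset).\tag{4}$$
Let $(a,b)$ be a pair, and $c$ the complement of $a\cup b$. Then
$$\rho(a,b)m(b)^{-1}=\rho(a,b)\{1+\rho(b,a)+\rho(b,c)\}=\rho(a,b)+1+\rho(a,c)=m(a)^{-1}.$$
Hence
$$\rho(a,b)=m(a)^{-1}m(b).\tag{5}$$
If $c\ne\emptyset$, then $m(a\cup b)=m(c)\rho(c,a\cup b)=m(a)+m(b)$. If $c=\emptyset$, then $m(a)+m(b)=m(a)\{1+\rho(a,b)\}=1$. So $m$ is a strictly positive $K$-probability.

For divisibility, let $m(c)=g+h$ with $g,h\ne0$, and put $k=g^{-1}h$. By R3 there are two disjoint pairs in the class $k$. Divide $c$ into at most two non-empty pieces, each disjoint from one of these pairs, and split each piece in ratio $k$ by T5. Collecting terms gives a splitting $c=c_1\cup c_2$ with $m(c_2)=m(c_1)k$. Then $m(c_1)(1+k)=g(1+k)$, so the masses are $g$ and $h$.

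By lemma 4.2, T1, T3 and T4, a table without empty rows or columns is flat exactly when it has no empty entry and all its $2\times2$ subtables are flat. By lemma 5.1 and (5), this says that its columns of masses are left multiples of one another. Lemma 4.1(ii) now gives (1).

If $(K',m')$ is another representation, send $\rho(a,b)$ to $m'(a)^{-1}m'(b)$. Both steps generating $\approx$ preserve this value. The map is injective by R3, surjective by divisibility, and a homomorphism by (3). It carries $m$ to $m'$ by (4).

Finally, commutativity implies P2 by (1). Conversely, for non-zero $g,h$, divisibility provides a flat table with columns of masses $(\lambda,\lambda g)$ and $(\lambda h,\lambda hg)$, for a normalising factor $\lambda$. Its transpose is flat only if $gh=hg$. □

# Part III. Probability

We now assume theorem 2.2(i). By L3, innovations over a simple variable can be taken simple. Theorem 3.1 therefore supplies a semifield $K$ and a measure $m$ on $\mathcal B$. Section 6 draws two consequences from the axioms for infinite variables. Section 7 uses them to identify $K$, and section 8 identifies the lattice and the relation.

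## 6. Countably generated variables

By P3, P8 and their primed forms, for subalgebras $A,B$ and finite $Z$,
$$\operatorname{cl}A\perp\!\!\!\perp\operatorname{cl}B\mid Z\iff(1)\text{ holds for all }x\in A,\ y\in B\text{ and cells }z\text{ of }Z.\tag{6}$$
For an event $c$, let $m_c$ be the $K$-measure $d\mapsto m(cd)$.

**Lemma 6.1.** Let $D$ be a countable subalgebra and $c$ an event. If $m_c=\nu_1+\nu_2$ on $D$, for $K$-measures $\nu_i$, then $c$ splits into events $a_1,a_2$ with $m_{a_i}=\nu_i$ on $D$.

*Proof.* We may suppose $c\ne\emptyset,\Omega$. Indeed, if $c=\Omega$ we can treat a non-trivial member of $D$ and its complement separately, or use divisibility when $D$ is trivial.

We first build a scaled copy of the required configuration in $\bar c$. Put $\lambda=m(\bar c)m(c)^{-1}$ and split $\bar c$ into $a_1',a_2'$ with masses $\lambda\nu_i(\Omega)$. Subdivide these successively along an increasing sequence of finite subalgebras exhausting $D$. This gives a Boolean homomorphism $d\mapsto d'$, from $D$ to the events inside $\bar c$, such that
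$$m(a_i'd')=\lambda\nu_i(d).$$

Let $A=\{cd\cup d':d\in D\}$ and $C=\langle c\rangle$. Each member of $A$ has the same conditional mass given $c$ as given $\bar c$. So $\operatorname{cl}A\perp\!\!\!\perp C$ by (6). Take an innovation $U$ for $\langle a_1'\rangle$ over $\operatorname{cl}A\vee C$, and put $W=\operatorname{cl}A\vee U$. Then $W\perp\!\!\!\perp C$ by P4, P3 and P5′.

Since $a_1'\in W\vee C$, lemma 1.1 gives complementary $w_1,w_2\in W$ with $a_i'=w_i\bar c$. Put $a_i=w_ic$. The event $w_i(cd\cup d')$ belongs to $W$, so its conditional masses given $c$ and $\bar c$ agree. That is,
$$m(c)^{-1}m(a_id)=m(\bar c)^{-1}\lambda\nu_i(d)=m(c)^{-1}\nu_i(d).\qquad\square$$

**Lemma 6.2.** If $D$ is a countable subalgebra and $a\in\operatorname{cl}D$, then the $K$-measures $m_a$ and $m_{\bar a}$ on $D$ have no common non-zero summand.

*Proof.* Given such a summand $\eta$, lemma 6.1 provides non-empty $e\subseteq a$ and $e'\subseteq\bar a$ with $m_e=m_{e'}=\eta$ on $D$. By (6), $\operatorname{cl}D\perp\!\!\!\perp\langle e\rangle\mid\langle e\cup e'\rangle$. Hence $1=m(a\mid e)=m(a\mid e')=0$, a contradiction. □

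## 7. The real numbers

**Definition 7.1.** A *scheme* is a pair of sequences $(g_n,s_n)_{n\ge0}$ in $K$ with $s_n=g_n+s_{n+1}$. It has *slack* $t$ if $s_n=s_n'+t$ for all $n$, where $(g_n,s_n')$ is also a scheme.

A decreasing sequence of events $(c_n)$ has the scheme $g_n=m(c_n\setminus c_{n+1})$, $s_n=m(c_n)$. By divisibility, every scheme arises from a sequence starting at any given event of mass $s_0$.

**Lemma 7.1.** A decreasing sequence of events has a lower bound of mass $t$ if and only if its scheme has slack $t$.

*Proof.* Given a lower bound $a$, take $s_n'=m(c_n\setminus a)$.

Conversely, suppose the scheme has slack $t\ne0$, and let $D$ be generated by the $c_n$. Each $d\in D$ either contains $c_n$ for all large $n$, or is disjoint from it for all large $n$. In the first case put $\nu_1(d)=t$ and $\nu_2(d)=m(dc_0\setminus c_n)+s_n'$, which is constant for large $n$. In the second put $\nu_1(d)=0$ and $\nu_2(d)=m(dc_0)$. These are $K$-measures with sum $m_{c_0}$. Lemma 6.1 gives an event $a$ with $m(a)=t$ and $m(a\setminus c_n)=0$ for every $n$. □

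The next lemma says that repeated trials eventually succeed.

**Lemma 7.2.** If $p+q=1$ and $p\ne0$, the scheme $(pq^n,q^n)$ has no non-zero slack.

*Proof.* Otherwise there is a sequence $(c_n)$ with this scheme and a non-empty lower bound $a$. Take an innovation for $\langle a\rangle$ over $\operatorname{cl}\langle c_0,c_1,\dots\rangle$. Write it as $\operatorname{cl}E$, with $E$ a countable subalgebra. Let $D$ be generated by $E$ and the $c_n$, so that $a\in\operatorname{cl}D$.

Fix $d\in D$. There is $u\in E$ with $dc_n=uc_n$ for all large $n$. For such $n$, independence gives $m(dc_n)=q^nm(u)$ and
$$\delta_n:=m(dc_n\setminus c_{n+1})=pq^nm(u).$$
Therefore $\delta_n=p\,m(dc_n)$ and $\delta_n=p\delta_n+\delta_{n+1}$. Since $m(\bar adc_n)=\delta_n+m(\bar adc_{n+1})$, the second identity shows that
$$\theta(d):=m(d\setminus c_n)+p\,m(\bar adc_n)+m(\bar adc_{n+1})$$
is constant for large $n$. Thus $\theta$ is a $K$-measure on $D$. The first identity gives
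$$p\,m(ad)+\theta(d)=m(d\setminus c_n)+\delta_n+m(\bar adc_{n+1})=m(\bar ad).$$
So $pm_a$ is a non-zero summand of $m_{\bar a}$. It is also a summand of $m_a=pm_a+qm_a$, contrary to lemma 6.2. □

Write $g\preceq h$ if $h=g+k$ for some $k\in K$. This quasiorder is preserved by multiplication on either side. The sums $1+\dots+1$, which we denote by positive integers, are central and invertible.

**Corollary 7.3.** (i) If $s+t=s$, then $t=0$.

(ii) If $t\preceq2^{-n}$ for every $n$, then $t=0$.

*Proof.* (i) If $t\ne0$, then $s\ne0$. Put $p=s^{-1}t$ and $q=1$. The constant scheme $(p,1)$ then has slack $p$, contrary to lemma 7.2.

(ii) Since $2^{-n}=2^{-n-1}+2^{-n-1}$, we can write $2^{-n}=t+w_n$ with $t\preceq w_n$. Put $g=w_n$ and $h=2^{-n-1}+w_{n+1}$. Then $t+g=t+h$, and $t$ is a summand of both $g$ and $h$. It follows that $g+g=g+h=h+h$, so $g=h$. Hence the scheme of lemma 7.2 with $p=q=1/2$ has slack $t$. □

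**Lemma 7.4.** Any two elements of $K$ are comparable under $\preceq$.

*Proof.* It suffices to compare a non-zero $r$ with $1$. We use expressions suggested by the gambler's ruin problem. Put $k_n=1+r+\dots+r^n$ and
$$s_n=\frac1{k_n},\qquad s_n'=\frac{r^{n+1}}{k_n},\qquad g_n=\frac{r^{n+1}}{k_nk_{n+1}}.$$
All these elements commute. Since $k_{n+1}=k_n+r^{n+1}=1+rk_n$, both $(g_n,s_n)$ and $(g_n,s_n')$ are schemes. They start at $s_0=1$ and $s_0'=r$.

Suppose they have non-zero slacks $t$ and $t'$. Expanding the square gives $(n+1)r^n\preceq k_n^2$, so
$$r^{-1}tt'\preceq r^{-1}s_ns_n'=r^nk_n^{-2}\preceq(n+1)^{-1}$$
for all $n$. This contradicts corollary 7.3(ii). So one of the schemes has no non-zero slack. Suppose it is $(g_n,s_n')$; the other case is treated in the same way.

Put $\lambda=(s_0+s_0')^{-1}$, and split $\Omega$ into $a,\bar a$ with masses $\lambda s_0,\lambda s_0'$. Choose a decreasing sequence $(c_n)$, starting at $\bar a$, with scheme $(\lambda g_n,\lambda s_n')$. By lemma 7.1, every lower bound of $(a\cup c_n)$ lies inside $a$. On the other hand,
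$$s_0+s_n'=s_n+g_0+\dots+g_{n-1}+s_n'=s_n+s_0'.$$
Thus the scheme of $(a\cup c_n)$ has slack $\lambda s_0'$. By lemma 7.1, $a$ contains an event of that mass, so $s_0'\preceq s_0$. □

**Theorem 7.5.** $K$ is isomorphic to $[0,\infty)$. The algebra $\mathcal B$ has countable joins and meets, and $m$ is countably additive.

*Proof.* By lemma 7.4 and corollary 7.3(i), $\preceq$ is a total order and addition is cancellative. By corollary 7.3(ii) the order is Archimedean. Hölder's theorem [10] states that an Archimedean totally ordered abelian group embeds in $\mathbb R$, uniquely up to a positive factor. Applying it to the group of differences of $K$ gives an additive order embedding $\phi$ with $\phi(1)=1$. For $g\ne0$, the map $h\mapsto\phi(gh)$ is another additive order embedding, so $\phi(gh)=\phi(g)\phi(h)$. We may thus regard $K$ as a subsemifield of $[0,\infty)$, closed under non-negative differences.

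Let $(c_n)$ be decreasing, with $m(c_n)\to\tau$. We find a lower bound of mass $\tau$. For $\tau=0$ take $\emptyset$. Otherwise each rational in $(\tau/2,\tau)$ is a slack, and so is the mass of a lower bound. Removing such a lower bound and repeating gives disjoint lower bounds $e_1,e_2,\dots$ with $\sum_km(e_k)=\tau$.

Enumerate the disjoint events $e_k$, $\bar c_0$ and $c_n\setminus c_{n+1}$ as $f_1,f_2,\dots$. Split each $f_j$ into halves $f_j^0,f_j^1$ of equal mass, and let $D$ be generated by the halves. For any sequence of bits $(\varepsilon_j)$ and $d\in D$, the quantity
$$\nu(d)=\sum_{j\le n}m(df_j^{\varepsilon_j})+\tfrac12\,m\bigl(d\setminus(f_1\cup\dots\cup f_n)\bigr)$$
is constant for large $n$. Both $\nu$ and $m-\nu$ are $K$-measures on $D$. Lemma 6.1 therefore gives an event whose intersection with each $f_j$ is $f_j^{\varepsilon_j}$.

Take two sequences of bits that differ exactly at the indices of the $e_k$. The symmetric difference $a$ of the resulting events contains every $e_k$ and misses the other $f_j$. Hence $a$ is a lower bound of $(c_n)$, with mass $\tau$. By strict positivity it is the greatest lower bound.

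This proves the second assertion. An atomless countably additive probability takes every value in $[0,1]$, so $K=[0,\infty)$. □

## 8. σ-fields

A Boolean σ-algebra with a strictly positive countably additive probability is the measure algebra of a probability space [9, 321J]. Choose such a space for $(\mathcal B,m)$, with probability $P$. Its completed sub-σ-fields correspond to the σ-subalgebras of $\mathcal B$. Write $\perp\!\!\!\perp_P$ for conditional independence under $P$.

The space is saturated. Indeed, lemma 6.1 with $\nu_1=\nu_2=m/2$ gives a fair coin independent of any countable subalgebra, and repetition gives a uniform variable.

**Lemma 8.1.** For a countable subalgebra $D$, we have $\operatorname{cl}D=\sigma(D)$. In particular, every member of $\mathcal S$ is a σ-subalgebra.

*Proof.* Let $a\in\operatorname{cl}D$ and $f=P(a\mid\sigma(D))$. The measure $d\mapsto\int_d\min(f,1-f)\,dP$ is a common summand of $m_a$ and $m_{\bar a}$ on $D$. It vanishes by lemma 6.2, so $a\in\sigma(D)$.

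Conversely, let $a\in\sigma(D)$, and take an innovation $U$ for $\langle a\rangle$ over $\operatorname{cl}D$. Under $P$, it is independent of $D$ and hence of $\langle D,a\rangle$. By (6) and lemma 2.1(ii), $\langle a\rangle\perp\!\!\!\perp\langle a\rangle\mid\operatorname{cl}D$. As the relation is basic, $a\in\operatorname{cl}D$. □

We shall use the conditional form of the distributional transform [21]. Let $X$ have cells $x_1,\dots,x_k$, let $Z$ be countably generated, and let $V$ be uniform and independent of $X\vee Z$. Put $F_0=0$, $F_i=P(x_1\cup\dots\cup x_i\mid Z)$, and
$$U=F_{i-1}+V(F_i-F_{i-1})\quad\text{on }x_i.$$
Given $Z$, the variable $U$ is uniform, and $x_i=\{F_{i-1}<U\le F_i\}$ almost surely. Identifying random variables with their σ-algebras, we have
$$U\perp\!\!\!\perp_PZ,\qquad X\le Z\vee U,\qquad U\le X\vee Z\vee V.\tag{7}$$

**Lemma 8.2.** For finite $X,Y$ and countably generated $Z$, we have $X\perp\!\!\!\perp Y\mid Z$ if and only if $X\perp\!\!\!\perp_PY\mid Z$.

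*Proof.* Choose $V$ independent of $X\vee Y\vee Z$, and construct $U$ as above. By (6) the two relations agree on unconditional statements, and by lemma 8.1 the joins involved are the same for both. So it suffices to show, for either relation, that
$$X\perp\!\!\!\perp Y\mid Z\iff U\perp\!\!\!\perp Y\vee Z.$$
The implication from right to left is lemma 2.1(ii). For the other, combine $X\perp\!\!\!\perp Y\mid Z$ with $V\perp\!\!\!\perp Y\mid X\vee Z$ by P5′, obtaining $X\vee V\perp\!\!\!\perp Y\mid Z$. Lemma 2.1(i) and (7) give $U\perp\!\!\!\perp Y\mid Z$. Since $U\perp\!\!\!\perp Z$, P5 completes the argument. □

*Proof of theorem 2.2.* Assume (i). Let $Z$ be any σ-subalgebra and $X$ a finite subalgebra. Let $Z_0\subseteq Z$ be the σ-algebra generated by the conditional probabilities of the cells of $X$ given $Z$. It is countably generated, and $X\perp\!\!\!\perp_PZ\mid Z_0$. Lemma 8.2 and P8 give
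$$X\perp\!\!\!\perp\operatorname{cl}Z\mid Z_0.\tag{8}$$
If $X\le\operatorname{cl}Z$, then (8), P3 and the basic property give $X\le Z_0$. Hence $\operatorname{cl}Z=Z$, and $\mathcal S$ consists of all the σ-subalgebras.

By (8) and P3–P5, for either relation and any $Y$,
$$X\perp\!\!\!\perp Y\mid Z\iff X\perp\!\!\!\perp Y\vee Z\mid Z_0.$$
The relations agree on the right-hand statement, by lemma 8.2 and P8. So they agree whenever $X$ is finite, and hence always, by P8′. This proves (ii).

Conversely, assume (ii). The simple elements are the finite subalgebras of the measure algebra, and L1–L3 are immediate. Conditional independence of completed σ-fields is a basic strong separoid; see [6] and [7, section 6.1]. P7 follows from saturation and (7), P8 from the monotone class theorem, and the primed axioms from symmetry.

For uniqueness, an isomorphism between two such separoids preserves simple elements. As in lemma 1.1, it is induced by an isomorphism of the Boolean algebras. By theorem 3.1 the two probabilities then correspond under an automorphism of the semifield $[0,\infty)$. Such an automorphism fixes the rationals and preserves order, so it is the identity. □

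## 9. Conclusion

Theorem 3.1 explains the resemblance between variation, natural and probabilistic independence. On the finite variables of an infinite Boolean algebra, every basic strong separoid with innovations is given by the same formula, and only the measure and its semifield vary. Theorem 2.2 shows that extending innovations to countably generated variables, and requiring continuity, leaves only probability.

This is consistent with the negative results of [16,17,25]. Our axioms assert the existence of further variables and refer to infinite joins, so they are not a list of inference rules for a fixed finite set of variables. We have not determined whether P6, or some of the primed axioms, could be omitted from theorem 2.2.
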